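# The Price of a Quasicentral Start: Black-Box Interior-Point Methods Cannot Match the Riemannian Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quasicentral path is the central path with the dual conditions removed. It contains a shortest curve, in the metric of the barrier, from any strictly feasible point to any central point. We ask whether a method can work at a cost comparable to the length $d$ of this curve. We consider randomized methods that see a $\nu$-self-concordant barrier only through an oracle for all its derivatives, in unrestricted dimension. For large $d$ up to a constant multiple of $\ln\nu$, the worst-case number of calls is $e^{\Theta(d)}$. For larger $d\le\nu$, it lies between the orders $\sqrt{\nu d}$ and $\sqrt\nu\,d$. If in this second range $d\le\sqrt\nu$ and the start is central, it is $\Theta(\nu^{1/4}d)$. Hence the factor $\nu^{1/4}$ that Nesterov and Nemirovski proved for the central path cannot be improved by any such method. The hard barriers are specially constructed and are not logarithmic barriers of linear programs.

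**Keywords:** Interior-point methods, quasicentral path, self-concordant barriers, Riemannian distance, oracle complexity.

## 1 Introduction

Interior-point methods are usually analyzed by counting Newton steps along the central path. The books [10, 11] develop this theory for any convex set with a $\nu$-self-concordant barrier. For linear programming, Argáez, Mendez, and Velázquez [3], building on Argáez and Tapia [4], proposed a larger guide called the quasicentral path, in which the dual conditions are omitted. They gave a convergence theory under a boundedness assumption, but did not settle how efficient this guide can be.

The quasicentral path is a variety, so a method is free to choose its route. The best route is measured by the Riemannian distance $d$ of the barrier, which is proportional to the least number of short steps between two points. Nesterov and Todd [13] proposed this benchmark. They proved that the primal-dual central path is at most $\sqrt2$ times longer than a shortest curve. In the primal metric of a bounded set, Nesterov and Nemirovski [12] obtained a factor of order $\nu^{1/4}$, up to logarithmic terms. These results leave open whether a better method could remove that factor, or could reach a central point from an arbitrary nearby start at a cost polynomial in $d$.

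We show that both are impossible for methods that treat the barrier as a black box. The methods may be randomized, may query arbitrary points, and receive derivatives of every order. They have no oracle for the conjugate barrier, and the dimension is unrestricted. For an absolute constant $C_2$ and $\nu\ge C_2$, the worst-case number of calls is as follows.

- If $C_2\le d\le C_2\ln\nu$, it is exponential in $d$.
- If $C_2\ln\nu\le d\le\sqrt\nu$ and the start is central, it is $\Theta(\nu^{1/4}d)$.
- If $C_2\ln\nu\le d\le\nu$ and the start is only quasicentral, it is $\Omega(\sqrt{\nu d})$ and $O(\sqrt\nu\,d)$.

Thus a start that is $O(\ln\nu)$ short steps from its target can cost more than $\sqrt\nu$ calls. At that distance, dropping the dual conditions at the start squares the complexity, up to logarithmic factors. In the primal-dual metric, it changes the dependence on the distance from linear to exponential.

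The lower bounds of [1, 2, 7, 15] concern methods that stay near a central path. Bounds for unrestricted second-order methods, such as [5], are stated in terms of Euclidean smoothness constants. We know of no earlier lower bound for unrestricted methods that is superpolynomial in the Riemannian distance.

We borrow two standard devices: functions that disclose one coordinate per query [9, 10], and random rotations that hide the other coordinates [6, 14]. The new ingredient is a nonlinear shear along a hidden coordinate. It creates a short curve to the target, preserves self-concordance, and remains invisible to the method. Our upper bounds are variants of known estimates [8, 11, 12].

### 1.1 Outline

Section 2 defines the problem and the oracle. Section 3 gives a path-following algorithm and its upper bounds. Section 4 constructs the hard barrier, and Section 5 shows that its start is close to its target. Section 6 contains the main theorems, and Section 7 states what remains open.

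## 2 Problem Formulation

For the linear program $\min\{c^Tx: Ax=b,\ x\ge0\}$, the quasicentral path consists of the positive pairs $(x,z)$ with $Ax=b$ and $x_iz_i=\mu$ for all $i$. With $F(x)=-\sum\ln x_i$, the last condition reads $z=-\mu\nabla F(x)$. Every strictly feasible $x$ is therefore quasicentral [3, Property 2.1]. In coordinates on the affine space $Ax=b$, the omitted dual conditions become $c+\mu\nabla F(x)=0$. This description applies to any barrier.

Let $\mathcal D$ be a bounded open convex set. Let $F$ be a smooth function on $\mathcal D$ that has a positive definite Hessian and tends to infinity at the boundary. Write $\|h\|_x^2=h^T\nabla^2F(x)h$, and let $\|\cdot\|_x^*$ be the dual norm. For $\nu\geq 1$, we call $F$ a *$\nu$-barrier* if

$$|D^3F(x)[h,h,h]|\le2\|h\|_x^3\quad\text{and}\quad\|\nabla F(x)\|_x^*\le\sqrt\nu .$$

For each vector $g$ there is a unique point $x[g]\in\mathcal D$ with $\nabla F(x[g])=g$. We use the following facts from [10, Chapter 4], where $t=\|x'-x\|_x$.

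**(B1)** We have $|D^3F(x)[h,h,u]|\le2\|h\|_x^2\|u\|_x$. If $t<1$, then $x'\in\mathcal D$ and $\|h\|_{x'}\le\|h\|_x/(1-t)$.

**(B2)** For $x,x'\in\mathcal D$, we have $\nabla F(x)^T(x'-x)\le\nu$ and $(\nabla F(x')-\nabla F(x))^T(x'-x)\ge t^2/(1+t)$.

**(B3)** If $\lambda=\|\nabla F(x)-g\|_x^*<1$, then $\|x-x[g]\|_x\le\lambda/(1-\lambda)$. One Newton step for $\nabla F=g$ replaces $\lambda$ by at most $\lambda^2/(1-\lambda)^2$.

The length of a curve is $\int\|\dot x\|_x$. The Riemannian distance $\operatorname{dist}(x,x')$ is the infimum of the lengths of curves joining $x$ and $x'$. We scale $c$ so that $\mu=1$.

**Definition 2.1.** An *instance* consists of a $\nu$-barrier $F$, a vector $c$, and a start $x^0\in\mathcal D$. Its *target* is the central point $x^*=x[-c]$. The instance is *central* if $x^0=x[-t_0c]$ for some $t_0\in[0,1]$. A point $x\in\mathcal D$ *solves* the instance if

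$$\|c+\nabla F(x)\|_x^*\le1/4. \tag{1}$$

**Definition 2.2.** A *method* receives $\nu$, $c$, $x^0$, and a bound $d$ on $\operatorname{dist}(x^0,x^*)$. It calls an oracle at points of its choice. At a point of $\mathcal D$, the oracle returns $F$ and all its derivatives. At any other point it returns a separating hyperplane, whose choice is part of the instance. The method may use randomness and unlimited computation.

Let $\mathcal Q(\nu,d)$ be the least $T$ such that some method with at most $T$ calls solves every such instance, in every dimension, with probability at least $1/2$. Define $\mathcal C(\nu,d)$ in the same way for central instances. Clearly $\mathcal C\le\mathcal Q$.

All constants in $O$, $\Omega$, and $\Theta$ are absolute.

## 3 A Path-Following Algorithm

Take a polygon with vertices $g_0=\nabla F(x^0),g_1,\dots,g_p=-c$. Its image under $g\mapsto x[g]$ is a curve from $x^0$ to $x^*$, which we call its *lift*.

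**Algorithm 1**

**Step 1.** Set $x=x^0$, $g=g_0$, and $i=1$.

**Step 2.** Move $g$ toward $g_i$ by $1/8$ in the norm $\|\cdot\|_x^*$, or to $g_i$ if that is closer.

**Step 3.** Replace $x$ by $x-\nabla^2F(x)^{-1}(\nabla F(x)-g)$.

**Step 4.** If $g=g_i$, increase $i$ by one. Stop if $i>p$, and otherwise return to Step 2.

**Property 3.1.** *If the lift has length $\ell$, then Algorithm 1 solves the instance with $O(p+\ell)$ calls.*

*Proof.* Suppose that $\|\nabla F(x)-g\|_x^*\le1/20$ before Step 2. During that step this norm is at most $7/40$. By (B3), Step 3 brings it back below $1/20$, so (1) holds at the end.

The part of the lift covered in Step 2 stays within $7/33<1/4$ of $x$ in the norm $\|\cdot\|_x$. The speed of the lift is $\|\dot g\|^*_{x[g]}$, which is at least $\frac34\|\dot g\|_x^*$ by (B1). Hence each iteration that does not end at a vertex covers length at least $3/32$. □

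**Property 3.2.** *Let $\operatorname{dist}(x^0,x^*)\le d$, and put $g^0=\nabla F(x^0)$ and $g^*=-c$.*

*(a) The lift of the segment $[g^0,g^*]$ has length at most $\sqrt2\,e^{d/2}$.*

*(b) For a central instance, its length is also at most $1+\nu^{1/4}\sqrt{d(d+\ln\nu)}$.*

*(c) With $H=6\sqrt\nu\,e^d$, the lift of the polygon $g^0,\ g^0/H,\ g^*/H,\ g^*$ has length $O(\sqrt\nu\ln H)$.*

*Proof.* By (B1), local norms change by a factor of at most $e^\ell$ along a curve of length $\ell$. Integrating along nearly shortest curves gives

$$\|h\|_{x^*}\le e^d\|h\|_{x^0},\qquad\|x^*-x^0\|_{x^*}\le e^d,\qquad|F(x^*)-F(x^0)|\le\sqrt\nu\,d, \tag{2}$$

and the same with $x^0$ and $x^*$ exchanged. Writing both differences below as integrals also gives

$$(g^*-g^0)^T(x^*-x^0)\le\int_0^d\!\!\int_0^d e^{|s-t|}\,ds\,dt\le2e^d. \tag{3}$$

On a lift, $\|\dot x\|_x^2=\dot g^T\dot x$. By the Cauchy–Schwarz inequality, the lift of a segment $[g,g']$ has length $\ell$ with

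$$\ell^2\le(g'-g)^T(x[g']-x[g]). \tag{4}$$

Part (a) follows from (3) and (4).

For (b), put $x(t)=x[-tc]$ and $t_1=\max\{t_0,e^{-d}/\sqrt\nu\}$. The function $c^Tx(t)$ is nonincreasing, and $c^T(x^0-x^*)\le\sqrt\nu\,e^d$ by (2). So (4) bounds the length over $[t_0,t_1]$ by $1$. Moreover, $\frac{d}{dt}F(x(t))=t\|\dot x\|_x^2$. By Cauchy–Schwarz and (2), the length over $[t_1,1]$ is at most $(\sqrt\nu\,d\ln(1/t_1))^{1/2}$.

For (c), the bound $\|\nabla F\|^*\le\sqrt\nu$ shows that the first and third segments each contribute at most $\sqrt\nu\ln H$. For the middle segment, define

$$\alpha_0(x)=2\nu-(g^0)^T(x-x^0),\qquad\alpha_1(x)=2\nu-(g^*)^T(x-x^*).$$

Both functions are at least $\nu$ on $\mathcal D$. Apply the two inequalities of (B2) at the midpoint of $x^0$ and $x$. With $t=\|x-x^0\|_{x^0}$, they give $\alpha_0(x)\ge t^2/(2+t)\ge t-2$. Hence, by (2),

$$\alpha_1\le2\nu+\sqrt\nu\,e^d(\alpha_0+3)\le H\alpha_0 .$$

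Symmetrically, $\alpha_0\le H\alpha_1$.

Let $g(s)=((1-s)g^0+sg^*)/H$, $x(s)=x[g(s)]$, and $\alpha_s=(1-s)\alpha_0+s\alpha_1$. By (B2), $\alpha_s(x(s))\le\alpha_s(x^0)+H\nu\le3H\nu$. Therefore

$$\frac{|\alpha_0-\alpha_1|(x(s))}{H}\le\frac{3\nu}{\max\{1/H,\ \min(s,1-s)\}}.$$

The function $(\alpha_0-\alpha_1)(x)/H$ differs from $\dot g^Tx$ by a constant. Cut $[0,1/2]$ at $1/H,2/H,4/H,\dots$, and cut $[1/2,1]$ symmetrically. By (4), each of the $O(\ln H)$ pieces contributes at most $\sqrt{6\nu}$. □

**Remark 3.1.** Part (b) is a form of the estimate in [12]. Part (a) is close to the square-root bound of Dvurechensky and Nesterov [8]. Part (c) is a variant of the usual two-phase scheme [11].

## 4 A Hard Barrier and Its Global Properties

Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[3/2,\infty)$. Define $\rho$, $h$, and $W$, each vanishing at $0$ together with its first derivative, by

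$$\rho'(s)=\zeta(s),\qquad h''(s)=1-\zeta(|s|)+\frac{\zeta(|s|)}{s^2},\qquad W''(s)=\frac{\zeta(s)}{(2-s)^2}.$$

Set $W(s)=+\infty$ for $s\ge2$. These functions are convex and nonnegative, and they have the following properties.

- $\rho=W=0$ on $(-\infty,1]$, and $s-3/2\le\rho(s)\le s$ for $s\ge0$.
- $h$ is even, $h(s)=s^2/2$ on $[-1,1]$, and $0<h''\le1$.
- $h'(s)=\eta-1/s$ for $s\ge3/2$, where $\eta\in[1,3]$ is a constant. In particular, $|h'|\le3$.
- $W(s)\le-\ln(2-s)$ and $W'(s)\ge1/(2-s)-2$ on $[1,2)$.

We also put

$$\psi(s)=\tfrac12s^2+W(s),\qquad\omega(s)=\tfrac12s^2+W(-s)+W(s-4).$$

The function $\omega$ is finite on $(-2,6)$ and equals $s^2/2$ on $[-1,5]$.

Fix integers $m,k\ge1$, and set

$$L=mk,\qquad K=12mk,\qquad S=8kK=96mk^2.$$

Regard $u=(u_{ij})\in\mathbb R^{m\times k}$ as $m$ chains of $k$ coordinates each, and define

$$\Gamma(u)=\sum_{i=1}^m\Big(2h(u_{i1})+2h(u_{ik})+\sum_{j=1}^{k-1}\big[\psi(u_{ij}-u_{i,j+1})+h(u_{ij}+u_{i,j+1})\big]\Big).$$

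When $\|u\|_\infty\le1/2$, the cross terms cancel and $\Gamma(u)=2\|u\|_2^2$. Let $\mathbf 1$ be the array of ones. The differences $u_{ij}-u_{i,j+1}$ are constant in the direction $\mathbf 1$, so throughout the domain

$$|D\Gamma[\mathbf 1]|\le6m(k+1)\le K,\qquad D^2\Gamma[\mathbf 1,\mathbf 1]\le4mk\le K^2. \tag{5}$$

**Definition 4.1.** For $r>0$, $y\in\mathbb R^{m\times k}$, and $w\in\mathbb R$, put

$$v_i=\frac{y_{i1}}{2k}\ \ (i\le m),\qquad v_{m+1}=\frac wS,\qquad\sigma_i=4-4^ir-v_i\ \ (i\le m+1).$$

Define

$$G(y,w)=\Gamma\Big(y-\frac{\rho(w)}{K}\mathbf 1\Big)+\rho(w)+4h(w),$$

$$f(r,y,w)=r-1-\ln r+G(y,w)+\sum_{i=1}^{m+1}\big[\omega(v_i)+W(\sigma_i)\big].$$

The domain of $f$ is the open polyhedron

$$r>0,\qquad-2<v_i<6,\qquad\sigma_i<2,\qquad y_{ij}-y_{i,j+1}<2. \tag{6}$$

The function $f$ is nonnegative, vanishes at $(1,0,0)$, and tends to infinity at the boundary of (6).

To bring $r$ below $4^{-i}$, a point must have all coordinates of chain $i$ displaced. A method will have to discover these coordinates one at a time. The variable $w$ displaces all chains together at little cost in length, but it is disclosed last.

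**Property 4.1.** *The Hessian of $f$ is positive definite. There is an absolute constant $C_0$ such that $|\dddot f|\le C_0\ddot f^{3/2}$ along every line.*

*Proof.* Outside $[1,3/2]$ we have $|W'''|=2(W'')^{3/2}$, and on this interval $W'''$ is bounded. Since $\psi'',\omega''\ge1$, the required inequality holds for $\psi$ and $\omega$. It holds for $h$, because $h''$ is positive and equals $s^{-2}$ for $|s|\ge3/2$. It also holds for $r-1-\ln r$. The inequality is preserved by affine substitutions and, with the same constant, by sums. Hence it holds for $\Gamma$. It remains to treat $G$ and the terms $W(\sigma_i)$.

Put $u=y-\rho(w)\mathbf 1/K$ and $\theta=1-D\Gamma(u)[\mathbf 1]/K$. By (5), $0\le\theta\le2$. Along a line in $(y,w)$,

$$\ddot G=D^2\Gamma[\dot u,\dot u]+(\theta\rho''+4h'')\dot w^2,$$

$$\dddot G=D^3\Gamma[\dot u,\dot u,\dot u]-\frac3K\rho''\dot w^2\,D^2\Gamma[\dot u,\mathbf 1]+(\theta\rho'''+4h''')\dot w^3.$$

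The first formula shows that $G$ has a positive definite Hessian in $(y,w)$, and hence $f$ has one in $(r,y,w)$. By (5) and Cauchy–Schwarz, $|D^2\Gamma[\dot u,\mathbf 1]|\le K\ddot G^{1/2}$. The derivatives $\rho''$ and $\rho'''$ are bounded and supported in $[1,3/2]$. There $h''\ge4/9$, so $\dot w^2\le\ddot G$. Thus $|\dddot G|=O(\ddot G^{3/2})$.

Finally, let $I=\{i:\sigma_i\ge1\}$. Then

$$\sum_i|W'''(\sigma_i)\dot\sigma_i^3|\le2\ddot f^{3/2}+O(1)\Big(\sum_{i\in I}\dot\sigma_i^2\Big)^{3/2}.$$

For $i\in I$ we have $4^ir\le3-v_i<5$. Summing a geometric series gives

$$\sum_{i\in I}\dot\sigma_i^2\le2\sum_{i\in I}(4^i\dot r)^2+2\sum_i\dot v_i^2\le54(\dot r/r)^2+2\sum_i\dot v_i^2\le54\ddot f.\qquad\square$$

List the variables $y_{11},\dots,y_{1k},y_{21},\dots,y_{mk},w$ as $\xi_1,\dots,\xi_{L+1}$. Near $(1,0,0)$, we have $f=r-1-\ln r+\sum_l\delta_l\xi_l^2$. Here $\delta_l=2+1/(8k^2)$ for the variables $y_{i1}$, $\delta_l=2+1/(2S^2)$ for $w$, and $\delta_l=2$ otherwise. Put

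$$E=f-\sum_l\delta_l\xi_l^2,\qquad Z_t=\{(r,\xi):|\xi_l|<1/2\text{ for all }l>t\}.$$

**Property 4.2.** *Let $1\le t\le L-1$. Suppose that a point of $Z_t$ satisfies those inequalities of (6) that involve only $r,\xi_1,\dots,\xi_{t+1}$. Then it satisfies all of (6), and $r>4^{-m}$. On the open set of such points, $E$ is a function of $r,\xi_1,\dots,\xi_{t+1}$ alone.*

*Proof.* Write $\xi_{t+1}=y_{ij}$. The assumed inequalities give $y_{i1}\le y_{ij}+2(j-1)<2k$, so $v_i<1$. Now $\sigma_i<2$ gives $r>4^{-i}\ge4^{-m}$. For $i'>i$, it follows that $\sigma_{i'}<-v_{i'}<1$, so $W(\sigma_{i'})=0$.

Since $|w|<1/2$, we have $\rho(w)=0$. Thus $E$ is obtained from $f$ by subtracting $s^2/2$ from each occurrence of $h(s)$, $\psi(s)$, and $\omega(s)$. If such a term involves an index above $t+1$, then it involves only indices above $t$. Its argument therefore lies in $(-1,1)$. It is finite and contributes nothing to $E$. □

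We now rotate $f$ into a larger space and turn it into a barrier. Let $Q=(q_1,\dots,q_{L+1})$ be an orthonormal family in $\mathbb R^N$. For $x=(r,\bar x)\in\mathbb R\times\mathbb R^N$, set $\xi_l=q_l^T\bar x/\sqrt{\delta_l}$. Let $\bar x_\perp$ be the component of $\bar x$ orthogonal to $Q$. For a parameter $\tau\in[0,4S]$, define

$$f_Q(x)=f(r,\xi)+\|\bar x_\perp\|_2^2-\tau v_1=E(r,\xi)+\|\bar x\|_2^2-\tau v_1. \tag{7}$$

**Property 4.3.** *Let $\beta=\max\{2C_0^2,25\}$, and suppose that $M=\nu/\beta\ge24S$. Then*

$$F=-\nu\ln(M-f_Q)$$

*is a $\nu$-barrier for the bounded set $\mathcal D=\{f_Q<M\}$. On $\mathcal D$ we have $\|\bar x\|_2\le R$, where $R$ is polynomial in $\nu$ and independent of $Q$ and $N$.*

*Proof.* Since $v_1<6$, we have $f_Q\ge-M$. For the same reason, $f+\|\bar x_\perp\|_2^2<2M$ on $\mathcal D$. This bounds $r$ and $\bar x_\perp$, and gives $|y_{ij}-y_{i,j+1}|\le2\sqrt M$. Together with $|y_{i1}|\le12k$ and $|w|\le6S$, these bounds provide $R$. The function $F$ tends to infinity at the boundary of $\mathcal D$.

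Property 4.1 also holds for $f_Q$. Along a line, put $s=M-f_Q\le2M$, $A=(\nu\ddot f_Q/s)^{1/2}$, and $B=\sqrt\nu\,|\dot f_Q|/s$. Differentiation gives

$$|\dot F|=\sqrt\nu\,B,\qquad\ddot F=A^2+B^2,\qquad|\dddot F|\le C_0\sqrt{s/\nu}\,A^3+\frac{3A^2B+2B^3}{\sqrt\nu}. \tag{8}$$

Since $s/\nu\le2/\beta$ and $\nu\ge25$, the last expression is at most $2\ddot F^{3/2}$. □

## 5 Proximity of the Start to the Target

We define a curve with two arcs, starting at $(r,y,w)=(1,0,0)$. Put $J=16k^2+1$ and $\gamma=1+4\eta\in[5,13]$.

**First arc.** Keep $r=1$, and increase $w$ from $0$ to $S$. With $p=\rho(w)/K\le8k$, set

$$y_{i1}=p-p/J,\qquad y_{ij}=p\quad(j\ge2).$$

The argument $u$ of $\Gamma$ then has $u_{i1}=-p/J\in(-1/2,0]$, and its other entries vanish. For $i\le m$,

$$v_i=\frac{64k^2}{J}\cdot\frac{\rho(w)}{S}\in[0,4), \tag{9}$$

and $v_i>3$ at $w=S$. On this arc, $\Gamma$ and $\omega$ are in their quadratic ranges, and every $\sigma_i$ is at most $0$. Hence $f$ equals

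$$\varphi(w)=\rho(w)+4h(w)+\frac{w^2}{2S^2}+\frac{2mp^2}{J}.$$

We have $\partial f/\partial y_{i1}=4u_{i1}+v_i/(2k)=0$. The derivatives in $r$ and in the other $y_{ij}$ also vanish. Thus, on the first arc,

$$\nabla f=(0,0,\varphi'(w)). \tag{10}$$

Since $4mp/(JK)\le1$ and $S\ge96$, we have

$$0.99\gamma\le\gamma-3/S\le\varphi'(S)\le\gamma+1 .$$

**Second arc.** Keep $y$ and $w=S$ fixed, and decrease $r$. For $i\le m$ we have $\sigma_i<1$, because $v_i>3$. Only $r-1-\ln r$ and $W(\sigma_{m+1})$ change, where $\sigma_{m+1}=3-4^{m+1}r$. Stop when $\sigma_{m+1}$ reaches a value $\sigma^*\in(1,2)$ with $W'(\sigma^*)=S\varphi'(S)$. At this endpoint, $r$ has a value $r^*$, and

$$1<4^{m+1}r^*<2,\qquad\nabla f=(-\Lambda,0,0),\qquad\Lambda\ge4^{m+1}S\varphi'(S). \tag{11}$$

The lower bound on $W'$ gives $1/(2-\sigma^*)\le14S+2$.

Place this curve in $\mathbb R\times\mathbb R^N$ with $\bar x_\perp=0$. Call its endpoints $x^0=(1,0)$ and $x^*$, and define $c=-\nabla F(x^*)$. We use two values of $\tau$, namely $0$ and

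$$\tau^*=\frac{\gamma SJ}{64k^2}\le\frac{17}{64}\gamma S\le4S.$$

**Property 5.1.** *There is an absolute constant $C_1\ge4$ such that, for $\nu\ge C_1mk^2$, the triple $(F,c,x^0)$ is an instance with target $x^*$ and the following hold.*

*(a) If $\tau=\tau^*$, then $\operatorname{dist}(x^0,x^*)\le C_1(m+\ln k)$.*

*(b) If $\tau=0$, then the instance is central and $\operatorname{dist}(x^0,x^*)\le C_1(m+\ln k+mk^2/\sqrt\nu)$.*

*Proof.* We first measure the curve with the Hessian of $f$. Differentiating (10) shows that the squared speed on the first arc is

$$\varphi''(w)\le2\zeta'(w)+4h''(w)+(1+16m)/S^2.$$

This arc therefore has length $O(\ln S+\sqrt m)$. On the second arc, both the length and the increase of $f$ are at most

$$\ln\frac1{r^*}+\ln\frac1{2-\sigma^*}=O(m+\ln S).$$

The total length in the metric of $f$ is thus $O(m+\ln k)$.

Along the curve, $f$ increases from $0$ to $O(S)$, and $f_Q\le f$. For large $C_1$, we have $M\ge24S$, and $f_Q\le M/2$ on the curve. So the curve lies in $\mathcal D$ and the instance is well defined. Let $V$ be the total variation of $f_Q$ on the curve. In (8) we now have $\nu/s\le2\beta$, so the length in the metric of $F$ is

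$$O\big(m+\ln k+V/\sqrt\nu\big).$$

If $\tau=0$, then $V=O(S)$. Also $\nabla F(x^0)=0$, so the instance is central with $t_0=0$. This proves (b).

If $\tau=\tau^*$, then (9) gives $\tau v_1=\gamma\rho(w)$ on the first arc. There

$$f_Q=4\big(h(w)-\eta\rho(w)\big)+\frac{w^2}{2S^2}+\frac{2mp^2}{J}.$$

The first term has derivative $-4/w$ for $w\ge3/2$. The other two terms are nondecreasing, and their sum is at most $1/2+8m$. On the second arc, $v_1$ is constant. Hence $V=O(m+\ln k)$, which proves (a). □

**Property 5.2.** *In either instance, $c$ depends on $Q$ only through $q_1$. If $x\in\mathcal D$ satisfies (1), or if $x\in\mathcal D$ and $c^Tx\le c^Tx^*$, then $r<4^{-m}$.*

*Proof.* By (11), $c^Tx$ is a positive multiple of $\Lambda r+\tau v_1$, with a factor independent of $Q$. This proves the first claim.

If (1) holds, then $\|x-x^*\|_x\le1/3$ by (B3). By (B1), the open unit ball of $\|\cdot\|_x$ about $x$ lies in the half-space $r>0$. Hence $|r-r^*|\le r/3$, and $r\le\frac32r^*<4^{-m}$.

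If $c^Tx\le c^Tx^*$, then

$$\Lambda(r-r^*)\le\tau\big(v_1(x^*)-v_1(x)\big)\le6\tau^*\le1.6\gamma S.$$

By (11), $4^{m+1}(r-r^*)<2$, and again $r<4^{-m}$. □

## 6 Complexity Theory

**Theorem 6.1.** *Let $mk\ge2$ and $\nu\ge C_1mk^2$, and fix $\tau\in\{0,\tau^*\}$. For every method that makes at most $mk-2$ calls, there is an instance as in Property 5.1, of dimension polynomial in $\nu$, with the following property. With probability at least $9/10$, the output is neither a solution of (1) nor a point of $\mathcal D$ with $c^Tx\le c^Tx^*$.*

*Proof.* We first specify the separating hyperplane at a point $x\notin\mathcal D$. Order the inequalities (6) by the largest index of $\xi$ that they involve, with $r>0$ first.

- If $\|\bar x\|_2>R$, return the normal $(0,\bar x)$. This answer does not depend on $Q$.
- Otherwise, if an inequality of (6) is violated, return the first one.
- Otherwise $f_Q(x)\ge M$, and we return the normal $\nabla f_Q(x)$.

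Suppose that $(r,\xi)\in Z_t$, where $1\le t\le L-1$. By Property 4.2 and the second formula in (7), the whole answer at $x$ is a function $A_t(x,q_1,\dots,q_{t+1})$. This includes the derivatives of all orders, because $Z_t$ is open. Let $A_t$ agree with the first rule above when $\|\bar x\|_2>R$, and extend it arbitrarily to the remaining arguments.

Choose $Q$ uniformly at random, and fix the random bits of the method. Count its output as a last query, and repeat queries if necessary, so that there are exactly $L-1$ of them. Consider the auxiliary run in which the $t$-th query $x_t$ is answered by $A_t$. The input depends only on $q_1$, by Property 5.2. By induction, $x_t$ depends only on $q_1,\dots,q_t$ in this run.

Given these vectors, each $q_l$ with $l>t$ is uniform on the unit sphere of their orthogonal complement. If $\|\bar x_t\|_2\le R$, Markov's inequality gives

$$\Pr\big(|q_l^T\bar x_t|\ge1/2\ \big|\ q_1,\dots,q_t\big)\le\frac{4R^2}{N-L}.$$

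There are at most $L^2$ pairs $(t,l)$. Take $N=L+\lceil40L^2R^2\rceil$. With probability at least $9/10$, every query then either has $\|\bar x_t\|_2>R$ or has $(r,\xi)\in Z_t$.

On this event, the auxiliary run coincides with the true run, by induction on $t$. By Property 4.2, the output is either outside $\mathcal D$ or has $r>4^{-m}$. By Property 5.2, it fails both tests. Averaging over the random bits gives one fixed $Q$ for which the method fails with probability at least $9/10$. □

**Theorem 6.2.** *There are absolute constants $C_2,\varepsilon>0$ such that the following hold for $\nu\ge C_2$, in the model of Definition 2.2.*

*(i) If $C_2\le d\le C_2\ln\nu$, then*
$$e^{\varepsilon d}-2\le\mathcal C(\nu,d)\le\mathcal Q(\nu,d)=O(e^{d/2}).$$

*(ii) If $C_2\ln\nu\le d\le\sqrt\nu$, then*
$$\mathcal C(\nu,d)=\Theta(\nu^{1/4}d).$$

*(iii) If $C_2\ln\nu\le d\le\nu$, then*
$$\mathcal Q(\nu,d)=\Omega(\sqrt{\nu d})\quad\text{and}\quad\mathcal Q(\nu,d)=O(\sqrt\nu\,d).$$

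*Proof.* The upper bounds follow from Properties 3.1 and 3.2. Put $C_2=C_1^2\ge4C_1$ and $\varepsilon=1/(4C_2)$. Theorem 6.1 gives the lower bound $mk-1$ whenever $\nu\ge C_1mk^2$ and the relevant distance in Property 5.1 is at most $d$.

For (i), take $\tau=0$, $m=1$, and $k=\lfloor e^{\varepsilon d}\rfloor\le\nu^{1/4}$. Then $C_1k^2\le C_1\sqrt\nu\le\nu$. The distance is at most $C_1(2+\varepsilon d)\le d$.

In the other two cases, take $m=\lfloor d/(4C_1)\rfloor\ge2$, and note that $C_1\ln\nu\le d/4$.

For (ii), take $\tau=0$ and $k=\lfloor\nu^{1/4}\rfloor$. Then $C_1mk^2\le d\sqrt\nu\le\nu$. The distance is at most $C_1(2m+\ln\nu)\le d$, and $mk-1=\Omega(\nu^{1/4}d)$.

For (iii), take $\tau=\tau^*$ and $k=\lfloor\sqrt{\nu/d}\rfloor$. Then $C_1mk^2\le\nu$. The distance is at most $C_1(m+\ln\nu)\le d$, and $mk-1=\Omega(\sqrt{\nu d})$. □

**Remark 6.1.** The function $c^Tx+F(x)$ is self-concordant, and Property 3.2(a) does not use $\nu$. So minimizing a self-concordant function on a bounded domain, from a point at distance $d$ from its minimizer, has oracle complexity $e^{\Theta(d)}$ as $d\to\infty$.

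We finish with the primal-dual metric of [13]. Consider a conic program with bounded feasible set and a logarithmically homogeneous barrier $\hat F$. Measure pairs $(x,z)$ with the Hessian of $\hat F(x)+\hat F_*(z)$, where $\hat F_*$ is the conjugate barrier. A pair is quasicentral if $x$ is strictly feasible and $z=-\mu\nabla\hat F(x)$. It is central if $z$ is also dual feasible. To reach a central pair means to satisfy (1) for $c/\mu$ and the restriction of $\hat F$ to the feasible set.

**Corollary 6.1.** *Suppose that only $\hat F$ has an oracle, and that the start is at primal-dual distance at most $d$ from a central target. From a central start, $O(1+d)$ calls suffice. From a quasicentral start, the worst case over all barriers is $e^{\Omega(d)}$ calls as $d\to\infty$, even if both pairs have the same $\mu$.*

*Proof.* The primal length of an arc of the central path is at most its primal-dual length. By [13], the latter is at most $\sqrt2$ times the distance between its ends. Property 3.1 gives the first claim.

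For the second, take the instances used for Theorem 6.2(i) with distance bound $d'=d/(20\sqrt2)$ and $\nu=e^{d'}$. By [11, Proposition 5.1.4], the function

$$\hat F(x,t)=400\big(F(x/t)-2\nu\ln t\big)$$

is a logarithmically homogeneous self-concordant barrier for the cone over $\mathcal D$. Impose $t=1$ and take $\mu=1/400$. Each call to $\hat F$ can be answered with at most one call to $F$, and reaching the target implies (1) for $F$.

The map $x\mapsto-\mu\nabla\hat F(x)$ is an isometry onto the interior of the dual cone. Hence a curve of length $\ell$ in $\mathcal D$ gives a curve of quasicentral pairs of length $20\sqrt2\,\ell$. The primal-dual distance is therefore at most $d$, while at least $e^{\varepsilon d'}-2$ calls are needed. □

## 7 Conclusions

The quasicentral path can contain very short routes to a target, but no black-box method can find them in the worst case. From a central start with $C_2\ln\nu\le d\le\sqrt\nu$, following the central path is optimal up to a constant factor. From a start without the dual conditions, a distance of order $\ln\nu$ can already force $\Omega(\sqrt{\nu\ln\nu})$ calls.

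A factor $\sqrt d$ separates the two bounds in Theorem 6.2(iii), and we have not closed this gap. The lower bounds also do not cover methods that read the data of a linear program or evaluate a conjugate barrier. They show that any guarantee polynomial in the distance, and independent of $\nu$ and the dimension, must use more than self-concordance and local information about the barrier.
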